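\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbf I}
\newcommand{\B}{\mathbf B}
\newcommand{\V}{\mathbf V}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\W}{\mathbf W}
\newcommand{\GG}{\mathbf G}
\newcommand{\Sig}{\mathbf\Sigma}
\newcommand{\al}{\bm\alpha}
\newcommand{\one}{\bm 1}
\newcommand{\tp}{\mathsf T}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Nor}{\mathcal N}
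\newcommand{\Bl}{\mathcal B}

\begin{document}
\begin{center}
{\large\bfseries The Detection Boundary for Factor Pricing Models\\
with More Factors than Observations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Modern alpha tests allow more assets than observations, but they remove the factors by least squares, which requires fewer factors than observations. We determine the smallest pricing errors that any test can detect when there are about $cT$ normally distributed factors and $T$ observations, with $c>1$. The answer is sharp up to powers of $\log T$ for every number $N$ of assets and every strength of the loadings, and it uses no sparsity. For $c<1$, the detection boundary for the squared norm of alpha is $\sqrt N/T$ whatever the loadings. For $c>1$, it becomes $(\sqrt N/T)^\omega$ under bounded loading matrices and $N\le T^2$, and $N/T^\omega$ under pervasive loadings, where $\omega\in(0,1)$ is an explicit ratio of elliptic integrals. With pervasive loadings, additional test assets therefore do not reduce the detectable pricing error per asset, and alphas with a diverging Sharpe ratio can escape every test. A polynomial-time test attains the boundary. When $N=O(T)$, a second test adapts to unknown loading strength and, through ridge weighting, is also rate-optimal in Hansen--Jagannathan distance.
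\end{abstract}

\section{Introduction}
A linear factor model prices a collection of assets exactly when all their alphas vanish. The test of \citet{GRS} examines this restriction by regressing $N$ excess returns on $p$ factors over $T$ dates. It inverts two sample covariance matrices, one for the residuals and one for the factors, so both $N$ and $p$ must be smaller than $T$.

The restriction on $N$ has largely been removed. Sum-type, screening and maximum-type statistics avoid the residual covariance inverse \citep{PY,FLY,FLLM}. Ridge statistics regularize it \citep{LAPPW,CKMS}. \citet{ZZ} derive the joint law of ridge alpha statistics and combine them by the Cauchy rule. Their test has nontrivial local power when $N$ is proportional to $T$ and $\|\al\|^2$ is of order $\sqrt N/T$. Like the other alpha tests just cited, it starts from least-squares intercepts with a fixed number of factors.

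The restriction on $p$ is now equally binding. Hundreds of factors have been proposed \citep{FGX}, there is evidence against sparse pricing models \citep{KNS}, and recent models deliberately use more factors than dates \citep{DKKM}. Once $p\ge T$, the factors fit every return series exactly and the least-squares intercept is undefined. Penalizing the factor regression restores a definition but introduces a bias, which accumulates over the cross-section in the same way as a pricing error. This raises the question of whether such models can be tested at all, and against which alternatives.

We answer this question for normal factors whose unknown covariance has condition number at most $\kappa$. Let $p/T\to c>1$, let each asset have bounded variance, and let the loading matrix have spectral norm at most $s$. Up to powers of $\log T$, the minimax detection boundary for $\|\al\|^2$ is
\begin{equation}\label{eq:rho}
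 \rho^2=\frac{\sqrt N}{T}+s^{2(1-\omega)}v^{\omega},\qquad
 v=\frac{\sqrt N+s^2\sqrt r}{T},\qquad r=\min\Big\{N,\frac N{s^2},p\Big\},
\end{equation}
where $\omega=\omega(c,\kappa)\in(0,1)$ is given in \eqref{eq:omega}. No relation between $N$ and $T$ is imposed. The formula shows when the usual rate $\sqrt N/T$ survives, how quickly it deteriorates as the loadings strengthen, and when even near-arbitrage opportunities become undetectable.

The closest earlier work concerns scalar functionals of one dense regression with unknown design covariance. \citet{KV} estimate explained variance by combining a polynomial approximation of the covariance inverse with unbiased moment estimates, and our test builds on that idea. Related moment methods appear in \citet{CLM}, and \citet{HLP} estimate quadratic forms of a precision matrix when the dimension exceeds the sample size. \citet{Lu} studies the optimal rate for a fixed linear functional and shows that the root-$T$ rate fails in this regime. The case $N=1$ of our problem is of that type, and we claim no novelty for a slow polynomial rate in that case. Exponents arising from analytic continuation are also familiar \citep{PW,Tref}.

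The contribution here is the joint problem, which scalar results do not resolve. Applying an estimator with squared error $T^{-\omega}$ to each asset gives the separation $N/T^\omega$, which exceeds \eqref{eq:rho} by the factor $N^{1-\omega/2}$ when $s=1$ and $N\le T^2$. Attaining \eqref{eq:rho} requires a quadratic statistic that uses essentially the whole sample in both of its factors, since halving the sample changes $\omega$. The lower bound must prevent the cross-section from revealing the loadings that conceal alpha. We obtain it from a conjugate prior in the spirit of \citet{KS}, under which the posterior mean of the loadings is a signed combination of ridge estimators over a grid. Two constructions are needed, one with an invisible loading direction and one with many visible directions.

Section~\ref{sec:method} gives the model and the test. Section~\ref{sec:theory} states the matching bounds, Section~\ref{sec:implications} describes their consequences, and Section~\ref{sec:conclusion} discusses their limits. All proofs are in the appendices.

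\noindent\textit{Notation.} We write $\ell=\log T$ and $(n)_j=n(n-1)\cdots(n-j+1)$. The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_F$. Transposition is denoted by $\tp$ and conjugate transposition by $*$. The letter $C$ denotes positive constants that may change between lines and depend only on the fixed constants in the assumptions. Limits are taken as $T\to\infty$, and ``with high probability'' means with probability tending to one.

\section{From least squares to polynomial factor adjustment}\label{sec:method}
\subsection{The model and regularity conditions}
We observe $(\bm f_t,\bm y_t)\in\R^p\times\R^N$ for $t=1,\ldots,T$, where
\[
 \bm y_t=\al+\B\bm f_t+\bm\varepsilon_t,\qquad
 \bm\varepsilon_t=\Sig^{1/2}\bm u_t,\qquad H_0:\al=\bm0.
\]
\begin{assumption}[Sampling]\label{ass:sampling}
The factors are i.i.d.\ $\Nor(\bm\mu,\V)$. The $u_{it}$ are i.i.d.\ and independent of the factors, with mean zero, variance one and fourth moment at most a fixed $C_u\ge3$. Further, $p/T=c+O(T^{-1/2})$ for a fixed $c>0$.
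\end{assumption}
\begin{assumption}[The class $\mathcal P(s)$]\label{ass:class}
For a fixed $\kappa>1$ and some $0<s\le\sqrt N$,
\[
 \kappa^{-1}\I\preceq\V\preceq\I,\qquad \|\bm\mu\|\le1,\qquad
 \|\Sig\|_\op\le1,\qquad \|\B\|_\op\le s,
\]
and every row of $\B$ has norm at most one.
\end{assumption}
Both $N\ge1$ and $s$ may depend on $T$ in any way. The row condition keeps the variance of each return bounded and implies $\|\B\|_\op\le\sqrt N$. Thus $\mathcal P(\sqrt N)$ places no further restriction on the loadings and includes pervasive factors. With $r$ as in \eqref{eq:rho}, every member of $\mathcal P(s)$ satisfies
\begin{equation}\label{eq:frob}
 \|\B\B^\tp\|_F\le\min\big\{s\|\B\|_F,\ s^2\sqrt{\min(N,p)}\big\}\le s^2\sqrt r .
\end{equation}
The minimax testing risk at separation $\delta$ is
\[
 \mathcal R_T(\delta)=\inf_\varphi\Big\{\sup_{\mathcal P(s),\ \al=\bm0}\E\varphi
 +\sup_{\mathcal P(s),\ \|\al\|^2\ge\delta}\E(1-\varphi)\Big\},
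\]
where the infimum is over all tests, including randomized ones. If $\Sig$ is well conditioned, $\|\al\|^2$ is comparable to $\al^\tp\Sig^{-1}\al$, the gain in squared Sharpe ratio from adding the assets to the factors.

\subsection{Fewer factors than observations}
The following benchmark is standard in substance.
\begin{proposition}\label{prop:small}
Let $c<1$. For every $s$, $\mathcal R_T(\delta)\to0$ if $\delta T/\sqrt N\to\infty$, and $\mathcal R_T(\delta)\to1$ if $\delta T/\sqrt N\to0$.
\end{proposition}
The loadings play no role because least squares eliminates them exactly. From now on, $c>1$.

\subsection{The cost of factor adjustment}
Let $\mathbf C=\Cov(\bm y_t,\bm f_t)=\B\V$. For a polynomial $q(x)=1-xh(x)$, define the approximate pricing error
\begin{equation}\label{eq:psi}
 \bm\psi_0=\E\bm y_t-\mathbf Ch(\V)\bm\mu=\al+\B q(\V)\bm\mu .
\end{equation}
Its bias is governed by the size of $q$ on $[\kappa^{-1},1]$. We shall see that the cost of estimating it is governed by the size of $q$ on the complex disc $\mathcal D=\{x:|x-1|\le\sqrt c\}$. When $c>1$, the point $0$, where $q$ must equal one, lies in the interior of this disc. This forces a trade-off between bias and variance. Put
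\begin{equation}\label{eq:omega}
 a=\frac{1-\kappa^{-1}}{\sqrt c},\qquad P(x)=x(x-a)(1-ax),\qquad
 \omega=\frac{\int_a^{1/\sqrt c}P(x)^{-1/2}\,dx}{\int_a^{1}P(x)^{-1/2}\,dx},
\end{equation}
and $G=\pi\int_a^1P^{-1/2}\big/\int_0^a|P|^{-1/2}$. The exponent $\omega$ is the harmonic measure of $\partial\mathcal D$ in $\mathcal D\setminus[\kappa^{-1},1]$, seen from $0$.

\begin{lemma}\label{lem:poly}
For every $k\ge1$ there is a real polynomial $q_k$, of degree at most $K=C_1k$ for a constant integer $C_1$, such that $q_k(0)=1$ and
\[
 \max_{[\kappa^{-1},1]}|q_k|\le Ck^Ce^{-\omega Gk},\qquad
 \max_{\mathcal D}|q_k|\le Ce^{(1-\omega)Gk}.
\]
\end{lemma}

\subsection{The test statistic}\label{sec:stat}
With $v$ as in \eqref{eq:rho}, set
\[
 \epsilon=\sqrt v/s,\qquad k=\max\big\{1,\lceil G^{-1}\log(1/\epsilon)\rceil\big\},\qquad
 q=q_k,\qquad h(x)=\frac{1-q(x)}x .
\]
Since $\epsilon\ge T^{-1/2}$, we have $k\le C\ell$. Apply to the dates an orthogonal $T\times T$ matrix whose first row is $\one^\tp/\sqrt T$. This produces $\sqrt T(\bar{\bm f},\bar{\bm y})$ and $T-1$ centered pairs $(\bm x_t,\bm z_t)$. Let $n=T-2$. For fixed $(\bm x,\bm z)\in\R^p\times\R^N$, the function
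\[
 F_{\bm x,\bm z}(\V,\mathbf C)=\{\bm z-\mathbf Ch(\V)\bm x\}^\tp\{\bm z-\mathbf Ch(\V)\bm x\}
\]
is a polynomial of degree at most $2K$. Let $\widehat F_{\bm x,\bm z}$ be its U-statistic estimate. That is, in each term we replace every occurrence of $\V$ by $\bm x_t\bm x_t^\tp$ and of $\mathbf C$ by $\bm z_t\bm x_t^\tp$, use a different index $t\le n$ for each occurrence, and average over all such assignments. Define
\begin{equation}\label{eq:D}
 D_T=\widehat F_{\bar{\bm f},\,\bar{\bm y}}
 -\widehat F_{\bm x_{T-1}/\sqrt T,\ \bm z_{T-1}/\sqrt T}.
\end{equation}
The second term removes the contribution of the noise in the sample means, so that $\E D_T=\|\bm\psi_0\|^2$. The test rejects when $D_T>\ell^{A-1}\rho^2$, for a sufficiently large constant $A$. Appendix~\ref{app:comp} gives a randomized version that runs in polynomial time and has the same guarantees.

\section{The detection boundary}\label{sec:theory}
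\subsection{Matching upper and lower bounds}
\begin{theorem}[Detection boundary]\label{thm:main}
Let Assumptions~\ref{ass:sampling} and \ref{ass:class} hold with $c>1$. There is a constant $A$ such that, for all sequences $N\ge1$ and $0<s\le\sqrt N$,
\[
 \mathcal R_T(\ell^{A}\rho^2)\to0\qquad\text{and}\qquad \mathcal R_T(\ell^{-A}\rho^2)\to1 .
\]
The first limit is attained by the test based on $D_T$. The second holds even if the errors are normal, $\Sig=\I$ and $\bm\mu$ is known.
\end{theorem}
Below the boundary, the worst-case power of every test exceeds its size by at most $o(1)$. The lower bound uses two mechanisms. If $s^4p<N$, a single loading direction can be hidden in the residual noise. Otherwise, we use about $r$ loading directions with a common covariance, and spread the pricing error over them with random signs.

\subsection{Unknown loading strength and ridge weighting}
The preceding test uses $s$. It also treats all directions of $\al$ alike, although a pricing error is harder to detect when it lies along a strong loading direction. Let $\Sig_y=\B\V\B^\tp+\Sig$. The quantity
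\[
 \al^\tp\Sig_y^{-1}\al=\max_{\bm w\neq\bm0}\frac{(\bm w^\tp\al)^2}{\Var(\bm w^\tp\bm y_t)}
\]
is the covariance-weighted form of the squared distance of \citet{HJ}. Its detection boundary does not depend on the strength of the loadings.

\begin{theorem}[Adaptation]\label{thm:adapt}
Let $c>1$ and $N\le C_0T$, and restrict $\mathcal P(\sqrt N)$ to normal errors with $\Sig\succeq\sigma_0\I$, where $C_0$ and $\sigma_0\in(0,1]$ are fixed. There are a constant $A$ and a single test whose size over this class tends to zero, and whose power tends to one uniformly over the alternatives satisfying
\[
 \|\al\|^2\ge\ell^A\max\{1,\|\B\|_\op\}^{2-\omega}\Big(\frac{\sqrt N}T\Big)^{\omega}
 \qquad\text{or}\qquad
 \al^\tp\Sig_y^{-1}\al\ge\ell^A\Big(\frac{\sqrt N}T\Big)^{\omega}.
\]
The first separation is minimax up to powers of $\ell$ on each $\mathcal P(s)$ with $1\le s\le\sqrt N$. The second is minimax up to powers of $\ell$ on $\mathcal P(\sqrt N)$.
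\end{theorem}
The test sets aside about $T/\ell$ dates. It uses them to bound $\|\B\|_\op$ and to form a ridge-regularized inverse of the return covariance.

\section{Implications for large cross-sections}\label{sec:implications}
Consider first the regime $N\asymp T$ of \citet{ZZ}, and measure the strength of the loadings by $s^2=N^\gamma$ with $\gamma\le1$. Table~\ref{tab:phase} follows by substitution in \eqref{eq:rho}.

\begin{table}[htbp]
\centering
\caption{Detection boundary for $\|\al\|^2$, up to powers of $\log T$, when $N\asymp T$.}\label{tab:phase}
\begin{tabular}{lcc}
\toprule
Loading strength & $c<1$ & $c>1$\\
\midrule
$\gamma\le-1/2$ & $T^{-1/2}$ & $T^{-1/2}$\\
$-1/2\le\gamma\le0$ & $T^{-1/2}$ & $T^{(1-\omega)\gamma-\omega/2}$\\
$0\le\gamma\le1$ & $T^{-1/2}$ & $T^{(1-\omega/2)\gamma-\omega/2}$\\
\bottomrule
\end{tabular}
\end{table}

For $c>1$, the usual local alternatives can be detected with uniform size control only if the loadings are so weak that the factors could be ignored. At the other extreme, the boundary diverges.

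\begin{corollary}[Undetectable near-arbitrage]\label{cor:arb}
Let $c>1$, $N\asymp T$ and $s^2=N^\gamma$. If $\gamma<\omega/(2-\omega)$, then $\mathcal R_T(\delta)\to0$ for every fixed $\delta>0$. If $\gamma>\omega/(2-\omega)$, there is $b>0$ such that no test with uniform size control has nontrivial worst-case power against $\al^\tp\Sig^{-1}\al\ge T^b$.
\end{corollary}
This follows from the last row of the table, because the lower bound holds with $\Sig=\I$. For example, $c=\kappa=2$ gives $\omega\approx0.78$ and a critical strength of about $0.64$.

For arbitrary $N$ and pervasive loadings, $s^2=N$ gives $\rho^2\asymp N/T^\omega$. The detectable root-mean-square alpha is then $T^{-\omega/2}$, however many assets are observed. For $c<1$ it is $N^{-1/4}T^{-1/2}$. Since $\omega\to1$ as $c\downarrow1$, the pervasive boundary approaches $N/T$ from one side of $c=1$ and equals $\sqrt N/T$ on the other. The transition at $p=T$ is therefore discontinuous when $N$ grows as a power of $T$.

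\section{Conclusion}\label{sec:conclusion}
Dense pricing models with more factors than observations can be tested, at a polynomial cost determined by the factor spectrum and the strength of the loadings. That cost applies to every test. The results assume normal factors, independent dates and known bounds on the factor eigenvalues. They leave a logarithmic gap and do not cover $c=1$. The critical value is conservative and has not been calibrated in finite samples. A limiting null distribution for $D_T$ and the shape of the transition window near $p=T$ remain open.

\appendix
\section{Preliminaries for the detection boundary}
\subsection{A Blaschke product}
Both bounds use the same function, obtained by discretizing an equilibrium measure. This device is classical in rational approximation \citep{ST}. Let $\nu$ be the probability measure on $[0,a]$ with density proportional to $|P|^{-1/2}$. Define $x_i$ by $\nu([0,x_i])=(i-1/2)/k$, and put
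\[
 \Bl(w)=\prod_{i=1}^k\frac{w-x_i}{1-x_iw},\qquad w_0=c^{-1/2}.
\]
\begin{lemma}\label{lem:blaschke}
The $x_i$ are at distance at least $\Delta_k=1/(Ck^2)$ from each other and from $0$ and $a$. Moreover,
\begin{gather*}
 \log|\Bl(w_0)|=-(1-\omega)Gk+O(1),\qquad \max_{[0,a]}|\Bl|\le Ck^Ce^{-Gk},\\
 \min\{|\Bl(0)|,|\Bl'(x_1)|,\ldots,|\Bl'(x_k)|\}\ge C^{-1}k^{-C}e^{-Gk}.
\end{gather*}
\end{lemma}
\begin{proof}
The differential $P(w)^{-1/2}dw$ is single-valued on the unit disc slit along $[0,a]$. It is purely imaginary along the slit. It is also purely imaginary along the unit circle, where $P(w)=w^2|w-a|^2$. Hence $H(w)=\operatorname{Re}\int_a^wP^{-1/2}$, with the branch positive on $(a,1)$, is harmonic on the slit disc, zero on the slit and equal to $H(1)$ on the circle. Its normal derivative on either side of the slit is $|P|^{-1/2}$. The Riesz representation of $H$ therefore reads
\begin{equation}\label{eq:potential}
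 \int\log\Big|\frac{w-x}{1-xw}\Big|\,d\nu(x)=-G\Big\{1-\frac{H(w)}{H(1)}\Big\}.
\end{equation}
The right side equals $-G$ on $[0,a]$ and $-(1-\omega)G$ at $w_0$.

An interval of length $u$ has $\nu$-mass at most $C\sqrt u$, which proves the separation claim. The distribution functions of $\sum_i\delta_{x_i}$ and $k\nu$ differ by at most $1/2$. Thus $|\sum_ig(x_i)-k\int g\,d\nu|$ is at most half the total variation of $g$. Applying this to the integrand of \eqref{eq:potential} at $w_0$ gives the estimate of $\Bl(w_0)$.

For $w\in[0,a]$, take $g_w(x)=\log\{\max(|w-x|,\Delta_k)/(1-xw)\}$. Its total variation is $O(\log(k+1))$. The truncation changes $k$ times the integral in \eqref{eq:potential} by at most $Ck\int_0^{\Delta_k}u^{-1/2}du\le C$. Consequently,
\[
 \sum_ig_w(x_i)=-Gk+O(\log(k+1)).
\]
The left side is at least $\log|\Bl(w)|$. It equals $\log|\Bl(0)|$ at $w=0$, and $\log\{\Delta_k|\Bl'(x_i)|\}$ at $w=x_i$.
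\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
We have $|\Bl|\le1$ on the unit disc and $|\Bl|\le C^k$ on $|w|=a^{-1/2}$. Let $\Bl_K$ be the Taylor polynomial of degree $K=C_1k$. By Cauchy's estimates, a large $C_1$ gives $|\Bl_K-\Bl|\le\min\{e^{-Gk},|\Bl(w_0)|/2\}$ on the closed unit disc. Take $q_k(x)=\Bl_K\{(1-x)/\sqrt c\}/\Bl_K(w_0)$ and apply Lemma~\ref{lem:blaschke}.
\end{proof}

\begin{lemma}[A signed ridge combination]\label{lem:rational}
Let $k\le C\ell$, $\delta_i=\sqrt c\,x_i$ and $\lambda_i=(1-\delta_i)(c-\delta_i)/\delta_i$. Then $\lambda_i\ge\lambda_*$ for a constant $\lambda_*>0$. There is a real function $R(z)=c_0+\sum_{i=1}^kc_i/(z+\lambda_i)$ such that
\[
 \sum_{i=0}^k|c_i|\le Ck^C,\qquad |R(0)|\ge C^{-1}e^{-\omega Gk},
\]
with constants depending only on $c$ and $\kappa$. For large $T$, $|R(z)|\le2e^{-Gk}$ for all real $z$ within $C\ell^{-3}$ of $\mathcal I=[(\sqrt c-1)^2,(\sqrt c+1)^2]$.
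\end{lemma}
\begin{proof}
The bound on $\lambda_i$ follows from $\delta_i<1-\kappa^{-1}$. Let $z(w)=1+c-\sqrt c\,(w+1/w)$, so that $z(w_0)=0$ and $z(x_i)=-\lambda_i$. Since $\Bl(1/w)=1/\Bl(w)$, the formula
\[
 R\{z(w)\}=\tfrac12e^{-Gk}\{\Bl(w)+1/\Bl(w)\}
\]
defines a rational function of $z$ with simple poles at the $-\lambda_i$. Its constant term is the value at $w=0$, and $c_i=e^{-Gk}z'(x_i)/\{2\Bl'(x_i)\}$ with $|z'(x_i)|\le Ck^4$. Lemma~\ref{lem:blaschke} gives the first two bounds. The unit circle is mapped onto $\mathcal I$. Points within $C\ell^{-3}$ of $\mathcal I$ have $|w|=1+O(\ell^{-3/2})$, and there $|\Bl(w)|^{\pm1}\le\exp(Ck\ell^{-3/2})\le2$.
\end{proof}

\subsection{The variance of a polynomial U-statistic}
\begin{lemma}\label{lem:ustat}
Let $Z_1,\ldots,Z_n$ be i.i.d.\ square-integrable random vectors with mean $\zeta$. Let $F$ be a real polynomial of degree at most $L\le\sqrt n$, and let $\widehat F$ be the U-statistic estimate of $F(\zeta)$. If $\Xi$ is a centered complex Gaussian vector with $\E\Xi\Xi^\tp=0$ and $\E\Xi\Xi^*=\Cov(Z_1)/n$, then
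\[
 \Var\widehat F\le2\,\E|F(\zeta+\Xi)-F(\zeta)|^2 .
\]
\end{lemma}
\begin{proof}
Put $a_j=\E\{D^jF(\zeta)[Z_1-\zeta,\ldots,Z_j-\zeta]\}^2$. Expanding each $Z_t$ around $\zeta$ gives the decomposition of \citet{Hoef}. Taylor's and Wick's formulas give the corresponding expansion for $\Xi$. The results are
\begin{equation}\label{eq:hoeffding}
 \Var\widehat F=\sum_{j=1}^L\frac{a_j}{j!\,(n)_j},\qquad
 \E|F(\zeta+\Xi)-F(\zeta)|^2=\sum_{j=1}^L\frac{a_j}{j!\,n^j}.
\end{equation}
Finally, $(n)_j\ge n^j/2$ for $j\le\sqrt n$.
\end{proof}

\subsection{A fourth-moment bound for matrix polynomials}
Let $\GG$ be a complex symmetric $p\times p$ matrix whose entries on and above the diagonal are independent circular Gaussian variables, with $\E|G_{ij}|^2=(1+1\{i=j\})/n$. Put $\widetilde\V=\V+\V^{1/2}\GG\V^{1/2}$.

\begin{lemma}\label{lem:walk}
Suppose that $\bm0\preceq\V\preceq\I$, $K\le C\ell$, $n\ge T/2$ and $p/n\le c+C/\ell$. Let $g$ be a polynomial of degree at most $K$ with $|g|\le M$ on $\mathcal D$. For $\bm x\in\R^p$, put $\bm\xi=\{g(\widetilde\V)-g(\V)\}\bm x$. For every real matrix $\mathbf A$,
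\begin{equation}\label{eq:walk1}
 \E|\bm\xi^\tp\mathbf A\bm\xi|^2\le CK^6M^4\|\bm x\|^4\|\mathbf A\|_F^2/n^2 .
\end{equation}
If $\mathbf A\succeq\bm0$, then
\begin{equation}\label{eq:walk2}
 \E(\bm\xi^*\mathbf A\bm\xi)^2\le CK^6M^4\|\bm x\|^4(\tr\mathbf A)^2/n^2 .
\end{equation}
\end{lemma}
\begin{proof}
The law of $\GG$ is invariant under real orthogonal conjugation, so take $\V$ diagonal with entries $\tau_i$. The resolvent expansion writes each entry of $g(\widetilde\V)-g(\V)$ as a sum over walks $(i_0,\ldots,i_j)$, $1\le j\le K$, of $G_{i_0i_1}\cdots G_{i_{j-1}i_j}$ times
\[
 \sqrt{\tau_{i_0}\tau_{i_j}}\prod_{u=1}^{j-1}\tau_{i_u}\cdot
 \frac1{2\pi\mathrm i}\oint_{\partial\mathcal D}\frac{g(z)\,dz}{\prod_{u=0}^j(z-\tau_{i_u})}.
\]
On $\partial\mathcal D$ we have $|z-\tau|\ge\sqrt c-1+\tau\ge\max\{\sqrt c-1,\sqrt c\,\tau\}$ for $\tau\in[0,1]$. The coefficient is therefore at most $CMc^{-j/2}$ in modulus.

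Fix lengths $j_1,j_2\in\{1,\ldots,K\}$ and put $j=j_1+j_2$. The corresponding part of $\bm\xi^\tp\mathbf A\bm\xi$ is $\sum_\gamma b_\gamma G^\gamma$. Here $\gamma$ is a pair of walks with these lengths, $G^\gamma$ is its monomial, and
\[
 |b_\gamma|\le CM^2c^{-j/2}\,|A_{i_0i_0'}x_{i_{j_1}}x_{i'_{j_2}}| .
\]
The kernel $\Gamma(\gamma,\gamma')=\E G^\gamma\overline{G^{\gamma'}}$ is symmetric and nonnegative, so
\[
 \E\Big|\sum_\gamma b_\gamma G^\gamma\Big|^2\le\sum_\gamma|b_\gamma|^2\sum_{\gamma'}\Gamma(\gamma,\gamma').
\]
By Wick's formula, $n^j\sum_{\gamma'}\Gamma(\gamma,\gamma')$ counts the ways to order and orient the $j$ steps of $\gamma$ so that they again form two walks of lengths $j_1$ and $j_2$. A loop has two orientations in this count.

Suppose that label $i$ occupies $d_i$ of the $j+2$ positions of $\gamma$. Then at most $2d_i$ half-edges meet at $i$. There are at most $(2j)^2$ choices for the initial steps of the two new walks. At their $u$th passage through $i$, at most $2d_i-2u+1$ continuations remain. The count is thus at most $(2j)^2\prod_i(2d_i-1)!!$.

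Now fix the four endpoints, which contribute at most $7!!$ to this product, and sum over the $j-2$ interior labels one at a time. Giving the next position the label $i$ multiplies the product by $2d_i+1$, where $d_i$ is the current count. These multipliers sum to at most $p+2j+4$. Hence
\[
 \E\Big|\sum_\gamma b_\gamma G^\gamma\Big|^2
 \le CK^2M^4\|\mathbf A\|_F^2\|\bm x\|^4\,\frac{(p+2j+4)^{j-2}}{(cn)^j}
 \le CK^2M^4\|\mathbf A\|_F^2\|\bm x\|^4/n^2 .
\]
The triangle inequality over the $K^2$ pairs of lengths proves \eqref{eq:walk1}. For a unit vector $\bm w$, the choice $\mathbf A=\bm w\bm w^\tp$ bounds $\E|\bm w^\tp\bm\xi|^4$. The spectral decomposition of $\mathbf A$ and Minkowski's inequality then give \eqref{eq:walk2}.
\end{proof}

\section{Proofs of the upper bounds}
\subsection{Known loading strength}
\begin{proposition}\label{prop:upper}
Retain the conditions on the factors and errors, and assume about the loadings only that $\|\B\|_\op\le s$ and $\|\B\B^\tp\|_F\le s^2\sqrt r$ for given $s>0$ and $1\le r\le p$. Define $v$ and $\rho$ from $(N,s,r)$ by \eqref{eq:rho}. Compute $D_T$ from any $T'$ dates, where $T(1-2/\ell)\le T'\le T$. For a sufficiently large constant $A$, the test $D_T>\ell^{A-1}\rho^2$ has size $o(1)$, and power $1-o(1)$ on $\|\al\|^2\ge\ell^A\rho^2$. Both statements are uniform in $N$, $s$, $r$ and the parameters.
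\end{proposition}
\begin{proof}
The maximum principle and $|x|\ge\sqrt c-1$ on $\partial\mathcal D$ show that $q$ and $h$ are bounded on $\mathcal D$ by some $M$ with $1\le M\le Ce^{(1-\omega)Gk}$. Put $\mathbf Q=\I+\B\B^\tp$, so that $\|\mathbf Q\|_\op\le\|\mathbf Q\|_F\le Tv$.

\emph{Normal errors.} The sample means and the centered pairs are independent, and $\bm z_t=\B\bm x_t+\bm e_t$ with $\bm e_t\sim\Nor(\bm0,\Sig)$ independent of $\bm x_t$. Condition on one of the two inputs $(\bm x,\bm z)$ in \eqref{eq:D}, and put $\bm\psi=\bm z-\mathbf Ch(\V)\bm x$. The conditional mean of $\widehat F_{\bm x,\bm z}$ is $\|\bm\psi\|^2$.

Apply Lemma~\ref{lem:ustat} to $Z_t=(\bm x_t\bm x_t^\tp,\bm z_t\bm x_t^\tp)$. The matrices $\bm x_t\bm x_t^\tp$ and $\bm e_t\bm x_t^\tp$ are uncorrelated. Hence $\zeta+\Xi$ has the law of
\[
 (\widetilde\V,\ \B\widetilde\V+\Sig^{1/2}\mathbf H\V^{1/2}),
\]
where $\mathbf H$ is independent of $\GG$ and has i.i.d.\ circular Gaussian entries of variance $1/n$. This substitution changes $\bm\psi$ to $\bm\psi+\B\bm\xi-\bm\chi$, where
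\[
 \bm\xi=\{q(\widetilde\V)-q(\V)\}\bm x,\qquad
 \bm\chi=\Sig^{1/2}\mathbf H\bm\eta,\qquad \bm\eta=\V^{1/2}h(\widetilde\V)\bm x .
\]
Given $\GG$, the vector $\bm\chi$ is circular Gaussian with covariance $\|\bm\eta\|^2\Sig/n$. By \eqref{eq:walk2} with $\mathbf A=\I$, $\E\|\bm\eta\|^4\le CK^6M^4\|\bm x\|^4$. The change in $F_{\bm x,\bm z}$ is
\[
 2\bm\psi^\tp\B\bm\xi-2\bm\psi^\tp\bm\chi+\bm\xi^\tp\B^\tp\B\bm\xi-2\bm\xi^\tp\B^\tp\bm\chi+\bm\chi^\tp\bm\chi .
\]
Write $\theta_x=CK^3M^2\|\bm x\|^2/n$. Lemma~\ref{lem:walk} and the Cauchy--Schwarz inequality bound the second absolute moments of these five terms, respectively, by
\[
 \theta_x\|\B^\tp\bm\psi\|^2,\qquad \theta_x\|\bm\psi\|^2,\qquad
 \theta_x^2\|\B\B^\tp\|_F^2,\qquad \theta_x^2\|\B\|_F^2,\qquad \theta_x^2N .
\]
Since $\|\mathbf Q\|_F^2=N+2\|\B\|_F^2+\|\B\B^\tp\|_F^2$, it follows that
\begin{equation}\label{eq:condvar}
 \Var(\widehat F_{\bm x,\bm z}\mid\bm x,\bm z)\le C\{\theta_x\,\bm\psi^\tp\mathbf Q\bm\psi+\theta_x^2\|\mathbf Q\|_F^2\}.
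\end{equation}

For the first input, $\bm\psi=\bm\psi_0+\bm e$, where $\bm e=\bar{\bm\varepsilon}+\B q(\V)(\bar{\bm f}-\bm\mu)$ is centered normal with covariance at most $M^2\mathbf Q/T'$. For the second input, $\bm\psi$ has the law of $\bm e$. Thus $\E D_T=\|\bm\psi_0\|^2$. For both inputs,
\begin{gather*}
 \E\|\bm x\|^4\le C,\qquad \E(\bm e^\tp\mathbf Q\bm e)^2\le C(M^2\|\mathbf Q\|_F^2/T)^2,\\
 \Var\|\bm\psi\|^2\le C(M^2v\|\bm\psi_0\|^2+M^4v^2).
\end{gather*}
Taking expectations in \eqref{eq:condvar} and adding the variance of the conditional mean gives
\begin{equation}\label{eq:var}
 \Var D_T\le CK^6\{M^2v\|\bm\psi_0\|^2+M^4v^2\}.
\end{equation}

\emph{General errors.} By construction, $D_T=\sum_{t,t'}a_{tt'}\bm y_t^\tp\bm y_{t'}$ with coefficients that depend only on the factors. Given the factors, it is a constant plus a linear form and a quadratic form in the $u_{it}$. Its conditional mean is the same as for normal errors, and so is the variance of the linear form. For symmetric $\mathbf A$, $\Var(\bm u^\tp\mathbf A\bm u)=2\|\mathbf A\|_F^2+(\E u_{11}^4-3)\sum_iA_{ii}^2$. The conditional variance of $D_T$ is therefore at most $C$ times its value for normal errors, and \eqref{eq:var} remains true.

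\emph{Size and power.} Note that $\rho^2=\sqrt N/T+s^2\epsilon^{2\omega}$. If $\epsilon\le1$, the choice of $k$ gives $M^2v\le Cs^2\epsilon^{2\omega}$, while \eqref{eq:psi} and Lemma~\ref{lem:poly} give $\|\bm\psi_0-\al\|\le C\ell^Cs\epsilon^\omega$. If $\epsilon>1$, then $k=1$, $M^2v\le C(\sqrt N/T+s^2)\le C\rho^2$ and $\|\bm\psi_0-\al\|\le Cs\le C\rho$. In both cases there is a constant $A_0$ such that, for large $T$,
\[
 \|\bm\psi_0-\al\|\le\ell^{A_0}\rho,\qquad
 \Var D_T\le\ell^{2A_0}(\rho^2\|\bm\psi_0\|^2+\rho^4).
\]
Chebyshev's inequality proves both claims for any $A\ge2A_0+2$.
\end{proof}
Together with \eqref{eq:frob}, this proves the first limit in Theorem~\ref{thm:main}.

\subsection{Unknown loading strength}
\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Let $\mathbf S_0$ be the unbiased sample covariance of the first $n_0+1$ returns, where $n_0=\lceil T/\ell\rceil$. Put $\mathbf D=\Sig_y+\ell^2\I$ and $\mathbf\Gamma=\mathbf D^{-1/2}\Sig_y\mathbf D^{-1/2}$. Then $\|\mathbf\Gamma\|_\op\le1$ and $\tr\mathbf\Gamma\le2N/\ell^2$. \citet{KL} show that a Gaussian sample covariance with $n_0$ degrees of freedom and mean $\mathbf\Gamma$ has expected spectral error at most $C\{(\|\mathbf\Gamma\|_\op\tr\mathbf\Gamma/n_0)^{1/2}+\tr\mathbf\Gamma/n_0\}$. This bound tends to zero. Hence, with high probability uniformly over the class,
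\[
 \tfrac12\mathbf D\preceq\mathbf S_0+\ell^2\I\preceq\tfrac32\mathbf D .
\]
Condition on such a value of $\mathbf S_0$, and apply Proposition~\ref{prop:upper} twice to the remaining dates.

First use the original returns with strength $\hat s$, where $\hat s^2=\min\{N,2\kappa(\|\mathbf S_0\|_\op+\ell^2)\}$. We have $\max\{1,\|\B\|_\op\}\le\hat s\le C\ell\max\{1,\|\B\|_\op\}$. For $1\le s\le\sqrt N$ and $N\le C_0T$, formula \eqref{eq:rho} gives $\rho^2\asymp s^{2-\omega}(\sqrt N/T)^\omega$. This yields the first separation.

Next use the weighted returns $(\mathbf S_0+\ell^2\I)^{-1/2}\bm y_t$. Their loading matrix has spectral norm at most $\sqrt{2\kappa}$, and their residual covariance has norm at most one. The proposition applies with $s^2=2\kappa$ and $r=\min(N,p)$, for which $\rho^2\asymp(\sqrt N/T)^\omega$. Their alpha has squared norm at least $\tfrac23\al^\tp\mathbf D^{-1}\al\ge C^{-1}\ell^{-2}\al^\tp\Sig_y^{-1}\al$. This yields the second separation. Reject when either test rejects.

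Optimality of the first separation is the lower bound of Theorem~\ref{thm:main}. For the second, apply that bound with $s=1$ and $\Sig=\I$, where $\Sig_y\preceq2\I$.
\end{proof}

\section{Proofs of the lower bounds}
Throughout this appendix the errors are normal, $\Sig=\I$, and $\bm\mu=\bm e$ is a fixed unit vector. We use the usual mixture argument \citep{IS}. If two priors put mass $1-o(1)$ on the null and the alternative, respectively, and their mixtures are $o(1)$ apart in total variation, then $\mathcal R_T\to1$. For independent uniform vectors $\bm\sigma,\bm\sigma'$ on $\{\pm d^{-1/2}\}^d$ and real $b$,
\begin{equation}\label{eq:sign}
 \E\exp(b\,\bm\sigma^\tp\bm\sigma')\le\exp\{b^2/(2d)\}.
\end{equation}

\subsection{The classical boundary}
\begin{proof}[Proof of Proposition~\ref{prop:small}]
For the lower bound, take $\B=\bm0$ and $\al=\sqrt\delta\,\bm\sigma$ with $d=N$. By \eqref{eq:sign}, the likelihood ratio has second moment at most $\exp\{T^2\delta^2/(2N)\}$, which tends to one. This argument holds for every $c$.

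For the upper bound, return to the full class and let $\Y=(\bm y_1,\ldots,\bm y_T)$. The least-squares intercept is $\Y\bm w$, where $\|\bm w\|^2=d_T/T$, $d_T=1+\bar{\bm f}^\tp\widehat\V^{-1}\bar{\bm f}$, and $\widehat\V$ is the factor sample covariance with divisor $T$. The inverse Wishart mean gives $\E d_T\le C$ when $c<1$. Choose a unit vector $\bm w'$ orthogonal to the constant and the factor series. Given the factors, $\|\Y\bm w\|^2-\|\bm w\|^2\|\Y\bm w'\|^2$ has mean $\|\al\|^2$ and variance at most $C(d_T\|\al\|^2/T+d_T^2N/T^2)$. Reject when it exceeds $\delta/2$.
\end{proof}

Now let $c>1$. If $\epsilon>1$, then $s^2<v$ and $r\le p$ imply $s^2\le2\sqrt N/T$ for large $T$. Hence $\rho^2\le\sqrt N/T+v\le C\sqrt N/T$, and the preceding lower bound suffices. We may therefore assume that
\[
 T^{-1/2}\le\epsilon\le1,\qquad\text{which implies}\qquad \rho^2\le2s^2\epsilon^{2\omega}.
\]

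\subsection{A conjugate prior for the factor covariance}
Set $k=k_0+\lceil G^{-1}\log(1/\epsilon)\rceil$, with a constant $k_0$ chosen below, and take $\lambda_i$ and $R$ from Lemma~\ref{lem:rational}. Put
\[
 J=\lfloor\min\{r,T\ell^{-8}\}\rfloor\ge1,\qquad m=k(J+2),\qquad t=\ell^{-3}.
\]
Let $\W$ be a $p\times m$ matrix with columns $\bm w_{ji}$, where $-1\le j\le J$ and $1\le i\le k$. Write $t_j=t\,1\{j\le0\}$. Set $\V=(\I+\W\W^\tp)^{-1}$, and give $\W$ the proper prior density proportional to
\[
 \det(\I+\W\W^\tp)^{-T/2}
 \exp\Big\{-\frac T2\sum_{j,i}\big(\lambda_i\|\bm w_{ji}\|^2-2t_j\bm e^\tp\bm w_{ji}\big)\Big\}.
\]
Let $\mathbf F=(\bm f_1,\ldots,\bm f_T)$, $\X=\mathbf F-\bm e\one^\tp$ and $\mathbf S=\X\X^\tp/T$. The determinant cancels the one in the likelihood of $\X$. Given $\X$, the columns of $\W$ are therefore independent, with
\begin{equation}\label{eq:posterior}
 \bm w_{ji}\mid\X\sim\Nor\big(t_j(\mathbf S+\lambda_i\I)^{-1}\bm e,\ T^{-1}(\mathbf S+\lambda_i\I)^{-1}\big).
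\end{equation}
The same prior is used under both hypotheses, so the factors have the same marginal law.

\begin{lemma}\label{lem:prior}
Under the joint law of $(\W,\X)$, the following hold with high probability.
\begin{enumerate}[label=(\roman*)]
\item $\mathbf S$ has rank $T$, its nonzero eigenvalues lie within $C\ell^{-3}$ of $\mathcal I$, and $\mathbf F^\tp\mathbf F\succeq C^{-1}T\I$.
\item $\kappa^{-1}\I\preceq\V\preceq\I$.
\item The projection $\mathbf\Pi$ onto $\ker\mathbf S$ satisfies $\|\mathbf\Pi\bm e\|^2\ge(1-c^{-1})/(2\kappa)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\X=\V^{1/2}\Z$, with $\Z$ standard Gaussian and independent of $\W$. Note that $m\ell/T\le C\ell^{-6}$.

(i) Let $\mathbf P$ project onto the orthogonal complement of $\bm e$ and the columns of $\W$. Its rank is at least $p-m-1$, and $\mathbf P\mathbf F=\mathbf P\X=\mathbf P\Z$. Thus $\Z^\tp\mathbf P\Z\preceq\X^\tp\X\preceq\Z^\tp\Z$ and $\Z^\tp\mathbf P\Z\preceq\mathbf F^\tp\mathbf F$. The singular values of a standard Gaussian $d\times T$ matrix, $d\ge T$, lie in $[\sqrt d-\sqrt T-x,\sqrt d+\sqrt T+x]$ with probability at least $1-2e^{-x^2/2}$ \citep{DS}. Take $x=T^{1/4}$.

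(ii) For $\lambda\ge\lambda_*$, let $g_T=T^{-1}\tr(\Z\Z^\tp/T+\lambda\I)^{-1}$. The Sherman--Morrison formula gives
\[
 \frac pT=\lambda g_T+\frac1T\sum_{u=1}^T\frac{\gamma_u}{1+\gamma_u},\qquad
 \gamma_u=\frac1T\bm Z_u^\tp\Big(\frac{\Z\Z^\tp-\bm Z_u\bm Z_u^\tp}T+\lambda\I\Big)^{-1}\bm Z_u,
\]
where $\bm Z_u$ is the $u$th column. Independence and a rank-one resolvent bound give $\E|\gamma_u-g_T|\le CT^{-1/2}$. The map $g\mapsto\lambda g+g/(1+g)$ has derivative at least $\lambda_*$. For $\lambda=\lambda_i$, it takes the value $c$ at $g=\delta_i/(1-\delta_i)$. Hence $\E|g_T-\delta_i/(1-\delta_i)|\le CT^{-1/2}$.

The matrix $\mathbf S-\Z\Z^\tp/T$ has rank at most $2m$, so replacing $\Z\Z^\tp/T$ by $\mathbf S$ changes $g_T$ by at most $2m/(\lambda_*T)$. Also $\delta_i\le1-\kappa^{-1}-\Delta_k$ by Lemma~\ref{lem:blaschke}. Markov's inequality and a union bound over $i$ now give, with high probability,
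\[
 \max_iT^{-1}\tr(\mathbf S+\lambda_i\I)^{-1}\le\bar g:=\kappa-1-C^{-1}\ell^{-2}.
\]
Condition on such an $\X$, and let $\overline\W=\E(\W\mid\X)$. By \eqref{eq:posterior}, $\|\overline\W\|_\op\le\sqrt{2k}\,t/\lambda_*\le C\ell^{-5/2}$. For a unit $\bm b\in\R^m$, the vector $(\W-\overline\W)\bm b$ is centered normal. Its covariance has trace at most $\bar g$ and norm at most $1/(\lambda_*T)$. Its length thus exceeds $\sqrt{\bar g}+x/\sqrt{\lambda_*T}$ with probability at most $e^{-x^2/2}$. Use a $T^{-1}$-net of the sphere with at most $(3T)^m$ points, and take $x^2=4m\log(3T)$. With high probability,
\[
 \|\W\|_\op\le\sqrt{\bar g}+C\ell^{-3}+C\ell^{-5/2}\le\sqrt{\kappa-1},
\]
which proves (ii).

(iii) On the event in (ii), $\|\mathbf\Pi\bm e\|^2$ is at least $\kappa^{-1}$ times the squared distance from $\V^{-1/2}\bm e$ to the column space of $\Z$. Given $\W$, that squared distance is $\|\V^{-1/2}\bm e\|^2\ge1$ times a $\mathrm{Beta}\{(p-T)/2,T/2\}$ variable, which tends to $1-c^{-1}$ in probability.
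\end{proof}

\subsection{Loadings that conceal an intercept}
For $\theta=\ell^{-A_1}$, with a large constant $A_1\ge3$, define
\[
 \bm\zeta_j=\theta\Big\{c_0\bm e\,1\{j\le0\}+t^{-1}\sum_{i=1}^kc_i\bm w_{ji}\Big\},\qquad -1\le j\le J .
\]
By \eqref{eq:posterior}, these vectors are independent and normal given $\X$. They have means $\bar{\bm\zeta}\,1\{j\le0\}$ and a common covariance $\mathbf\Lambda$, where
\[
 \bar{\bm\zeta}=\theta R(\mathbf S)\bm e,\qquad
 \mathbf\Lambda=\frac{\theta^2}{t^2T}\sum_ic_i^2(\mathbf S+\lambda_i\I)^{-1}.
\]
By Lemma~\ref{lem:rational}, we can fix $A_1$ so that, for large $T$,
\begin{equation}\label{eq:small}
 \|\bar{\bm\zeta}\|\le\ell^{-1},\qquad \mathbf\Lambda\preceq\ell^{-2}\I/T .
\end{equation}
On the event in Lemma~\ref{lem:prior}(i),
\begin{equation}\label{eq:hidden}
 \|\X^\tp\bar{\bm\zeta}\|^2=T\theta^2\bm e^\tp\mathbf SR(\mathbf S)^2\bm e\le C\theta^2T\epsilon^2 .
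\end{equation}
On the same event, $|\bm e^\tp\bar{\bm\zeta}|\ge\theta\{|R(0)|\|\mathbf\Pi\bm e\|^2-2e^{-Gk}\}$. Since $\omega<1$, Lemmas~\ref{lem:rational} and \ref{lem:prior}(iii) allow us to fix $k_0$ so that the right side is at least $C^{-1}\theta\epsilon^\omega$. The conditional standard deviation of $\bm e^\tp\bm\zeta_j$ is at most $T^{-1/2}=o(\theta\epsilon^\omega)$. Consequently, with high probability,
\begin{equation}\label{eq:large}
 |\bm e^\tp\bm\zeta_j|\ge C^{-1}\theta\epsilon^\omega\qquad(j=-1,0).
\end{equation}
Thus the posterior mean of these loadings is nearly orthogonal to the observed factor innovations, while the loadings carry a much larger risk premium.

We now construct priors for $(\al,\B)$ in two cases. In each, the alternative has $\|\al\|^2\ge C^{-1}\theta^2\rho^2$ with high probability, by \eqref{eq:large}. It remains to check membership in $\mathcal P(s)$ and to compare the conditional laws of $\Y$, given an $\X$ that satisfies Lemma~\ref{lem:prior}(i).

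\subsection{An invisible loading direction}
Suppose that $N>s^4p$, and put $Q=\sqrt N/s^2>\sqrt p$. Then $T\epsilon^2\le2Q$. Under the null, take $\B=\bm0$ and $\al=\bm0$. Under the alternative, draw $\bm\sigma$ uniformly from $\{\pm N^{-1/2}\}^N$ and take
\[
 \B=s\,\bm\sigma\bm\zeta_0^\tp,\qquad \al=-s(\bm e^\tp\bm\zeta_0)\bm\sigma .
\]
By \eqref{eq:small}, $\|\bm\zeta_0\|\le1$ with high probability. The loading constraints then hold because $s\le\sqrt N$.

Under the alternative, $\Y$ is standard Gaussian noise plus $s\bm\sigma\bm h^\tp$, where $\bm h=\X^\tp\bm\zeta_0$. Given $\X$, the vector $\bm h$ is normal with covariance at most $C\ell^{-2}\I$. By \eqref{eq:hidden}, its mean $\bar{\bm h}$ satisfies $\|\bar{\bm h}\|^2\le C\theta^2\min\{T,Q\}$. Markov's inequality shows that
\[
 \mathcal E=\{\|\bm h\|^2\le T,\ |\bar{\bm h}^\tp\bm h|\le Q/\ell\}
\]
has probability $1-o(1)$. Conditioning $\bm h$ on $\mathcal E$ therefore changes the mixture by $o(1)$ in total variation. By \eqref{eq:sign}, the resulting likelihood ratio has second moment at most
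\[
 \mathbb P(\mathcal E)^{-2}\,\E\Big[1\{\bm h'\in\mathcal E\}\exp\Big\{\frac{(\bm h^\tp\bm h')^2}{2Q^2}\Big\}\Big],
\]
where $\bm h$ and $\bm h'$ are independent copies given $\X$. For every $\bm h'\in\mathcal E$, the variable $\bm h^\tp\bm h'/Q$ is normal, with mean at most $\ell^{-1}$ in absolute value and variance at most $C\ell^{-2}T/Q^2\le C\ell^{-2}$. The second moment thus tends to one, and the two mixtures merge in total variation.

\subsection{Many visible loading directions}
Suppose that $N\le s^4p$. If $s\le1$, then $r=N$. If $s>1$, then $s^4r\ge N$. In either case,
\begin{equation}\label{eq:visible}
 \frac{s^2}{1+s^2}\,T\epsilon^2=\frac{\sqrt N+s^2\sqrt r}{1+s^2}\le2\sqrt r\le C\ell^4\sqrt J .
\end{equation}
Choose $J$ disjoint groups of $\lfloor N/J\rfloor$ assets. Let $\mathbf O$ be the $N\times J$ matrix whose orthonormal columns are the normalized group indicators. For $0\le j\le J$, put $\bm\beta_j=\bm\zeta_j+\bm g_j$, where the $\bm g_j\sim\Nor(\bm0,\I/p)$ are independent of everything else. Let $\mathbf L_0$ have rows $\bm\beta_1^\tp,\ldots,\bm\beta_J^\tp$. Draw $\bm\sigma$ uniformly from $\{\pm J^{-1/2}\}^J$, and put
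\[
 \mathbf L_1=\bm\sigma\bm\beta_0^\tp+(\I-\bm\sigma\bm\sigma^\tp)\mathbf L_0 .
\]
Given $\X$, the rows of $\mathbf L_0$ are i.i.d.\ $\Nor(\bm0,\mathbf\Lambda+\I/p)$. Given $\X$ and $\bm\sigma$, the rows of $\mathbf L_1$ are independent with the same covariance and with means $\sigma_j\bar{\bm\zeta}$. By \eqref{eq:small}, $J\le p$ and the Gaussian singular value bound, both matrices have spectral norm at most a constant $C_2$ with high probability. With $\bar s=s/(2C_2)$, take
\[
 \text{null: }\ \B=\bar s\,\mathbf O\mathbf L_0,\ \ \al=\bm0;\qquad
 \text{alternative: }\ \B=\bar s\,\mathbf O\mathbf L_1,\ \ \al=-\bar s(\bm e^\tp\bm\zeta_{-1})\mathbf O\bm\sigma .
\]
With high probability, $\|\B\|_\op\le s$ and each row of $\B$ has norm at most $s\sqrt{J/(2N)}\le1$, because $J\le N/s^2$.

The part of $\Y$ orthogonal to the columns of $\mathbf O$ is independent noise under both hypotheses. Condition on $\X$ and $\bm\zeta_{-1}$. Under the null, the rows of $\mathbf O^\tp\Y$ are i.i.d.\ $\Nor(\bm0,\mathbf\Omega)$, where
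\[
 \mathbf\Omega=\I+\bar s^2\mathbf F^\tp(\mathbf\Lambda+\I/p)\mathbf F\succeq C^{-1}(1+s^2)\I .
\]
Under the alternative and given $\bm\sigma$, they are independent $\Nor(\sigma_j\bm h,\mathbf\Omega)$, where
\[
 \bm h=\bar s\{\mathbf F^\tp\bar{\bm\zeta}-(\bm e^\tp\bm\zeta_{-1})\one\}
 =\bar s\{\X^\tp\bar{\bm\zeta}-\bm e^\tp(\bm\zeta_{-1}-\bar{\bm\zeta})\one\}.
\]
By \eqref{eq:small} and \eqref{eq:hidden}, $\|\bm h\|^2\le Cs^2(\theta^2T\epsilon^2+\ell^{-1})$ with high probability. Then \eqref{eq:visible} and $\theta\le\ell^{-3}$ give
\[
 \bm h^\tp\mathbf\Omega^{-1}\bm h\le C(\theta^2\ell^4\sqrt J+\ell^{-1})=o(\sqrt J).
\]
By \eqref{eq:sign}, the conditional likelihood ratio has second moment at most $\exp\{(\bm h^\tp\mathbf\Omega^{-1}\bm h)^2/(2J)\}=1+o(1)$. Averaging over $(\X,\bm\zeta_{-1})$ shows that the two mixtures merge in total variation.

All estimates in the two cases are uniform in $N$ and $s$. They prove $\mathcal R_T(\ell^{-A}\rho^2)\to1$ for $A\ge2A_1+1$, which completes the proof of Theorem~\ref{thm:main}.\qed

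\section{Computing the statistic}\label{app:comp}
We use the color-coding idea of \citet{AYZ}. Put $L=2K$, and discard fewer than $L$ of the $n$ pairs so that $L$ divides $n$. Partition the $Z_t=(\bm x_t\bm x_t^\tp,\bm z_t\bm x_t^\tp)$ at random into $L$ equal blocks, and form the U-statistic from the $L$ block means. Each term of $F_{\bm x,\bm z}$ is an ordered matrix product. Its sum over distinct blocks can therefore be computed by dynamic programming over the $2^L$ subsets of blocks.

By symmetry, the average of this statistic over all partitions is $\widehat F_{\bm x,\bm z}$. For normal errors and a fixed partition, \eqref{eq:hoeffding} gives the variance
\[
 \sum_{j=1}^L\frac{(L/n)^ja_j}{j!\,(L)_j}\le e^L\sum_{j=1}^L\frac{a_j}{j!\,n^j}.
\]
The average over $\lceil e^L\rceil$ independent partitions is thus unbiased and satisfies Lemma~\ref{lem:ustat} with $3$ in place of $2$. The comparison with general errors applies conditionally on the partitions, so Proposition~\ref{prop:upper} continues to hold. Since $L=O(\log T)$, the number of arithmetic operations is polynomial in $N$ and $T$.
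\end{document}
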